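# Optimal Control Effort for Extending the Critical Clearing Time at a Pseudo-Saddle of a Differential-Algebraic Power System Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sensitivity formulas predict that the critical clearing time (CCT) moves in proportion to a constant change of a parameter. This paper determines how much more a time-varying change can achieve. The setting is a smooth differential-algebraic model of any dimension whose critical trajectory ends at a nondegenerate saddle pseudo equilibrium. We assume that the fault crosses the stability boundary transversally, that the trajectory leaving the saddle recovers, and that the parameter moves the singular surface. Let $\rho$ be the ratio of the unstable to the stable rate at the saddle. For every $q\in[1,\infty]$, we prove matching lower and upper bounds on the $L^q$ norm of the cheapest small input that tolerates a short clearing delay $d$. For $\rho<1+1/q$, the cost is of order $d^{(2+1/q)/(1+\rho)}$, which is $o(d)$. The sharp constant is found in closed form for amplitude when $\rho<1$ and for energy when $1\le\rho<2$. For $\rho<1$, a disturbance of amplitude $\varepsilon$ can also lower the CCT by order $\varepsilon^{(1+\rho)/2}$, so no margin linear in $\varepsilon$ is safe. All assumptions are verified for a voltage-regulated load bus that realizes every $\rho\in(0,1]$.

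## I. Introduction

When loads are represented statically, a transient stability study leads to differential-algebraic equations (DAE). A post-fault trajectory may then reach the singular surface, where the network equations stop determining the voltages. This event is read as voltage collapse. Venkatasubramanian, Schättler and Zaborszky [1] showed that part of the stability boundary can consist of trajectories ending at saddle type pseudo equilibria of that surface, called pseudo-saddles here.

An operator facing such a fault wants to know how much clearing time a given control effort will buy. Sharma et al. [2] computed the derivative of the CCT when an unstable equilibrium controls the boundary. Mishra et al. [3] treated faults that lead directly to the singular surface. Mishra [4] added the mechanisms in which the singularity is met after clearing, including the pseudo-saddle, and proposed using the derivatives to select controls and to assess uncertain operating conditions. In these works the parameter is constant, so the gain is linear in the effort to first order.

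Storage, converters and fluctuating loads, however, act during the transient. Vu et al. [5] designed emergency controls using Lyapunov certificates, which give sufficient actions. Desai et al. [6] showed that periodic loads can bring a forced steady state to the singular surface below the static loading limit. Outside power systems, pseudo-saddles are known as folded saddles. Their local geometry is classical [7], and Perryman and Wieczorek [8] used them to describe tipping thresholds. To our knowledge, no earlier work determines the least input that moves such a threshold by a given amount.

That quantity is determined here for small shifts. The result says exactly when the linear law of [4] can be improved at a pseudo-saddle, by how much, and that no admissible input does better. For instance, in classical machine models satisfying our assumptions, an injection of energy $\varepsilon$ buys a delay of order $\varepsilon^{2/3}$.

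Section II gives the model and assumptions. Section III states and proves the bounds. Section IV relates the exponent to the structure of the model and comments on implementation. Section V treats two test systems.

## II. System Model and Dynamics Near a Pseudo-Saddle

### A. Post-Fault System and Control Effort

With time measured from fault clearing, the system is
$$\dot x=f(x,y,p(t)),\qquad 0=g(x,y,p(t)). \tag{1}$$
Here $x\in\mathbb R^n$ with $n\ge2$, $y\in\mathbb R^m$, and $f,g$ are $C^\infty$. The scalar $p$ is the deviation of a parameter from its base value. A point is *regular* if $g_y$ is invertible there.

The fault is cleared at the base CCT plus $d$. The state $x(0)$ is a smooth function of $d$, and $y(0)$ is the solution of $g=0$ near its base value. The *base trajectory* is the one with $d=0$ and $p\equiv0$.

An *input* is a continuous function $p:[0,\infty)\to[-\bar p,\bar p]$ with bounded support. The constant $\bar p>0$ is sufficiently small and independent of $d$. The pair $(d,p)$ is *stable* if the continuous solution of (1) is regular for all $t\ge0$ and converges to the post-fault stable equilibrium point (SEP). For $d>0$ define
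$$J_q(d)=\inf\{\|p\|_{L^q}:(d,p)\text{ is stable}\},$$
$$J^-(d)=\inf\{\|p\|_{L^\infty}:(-d,p)\text{ is not stable}\}.$$
If $p$ is a power injection, $J_\infty$ is the required rating and $J_1$ is the required energy. The quantity $J^-$ is the smallest disturbance that defeats a clearing margin $d$. Lower bounds on $J_q$ also apply to any feedback law whose output is an input in this sense.

### B. Assumptions

For $p=0$, multiplying the vector field on $\{g=0\}$ by $\pm\det g_y$ gives the smooth *regularized system* [1], [4, Eq. (5)]. The factor is taken positive on the side of the singular surface containing the base trajectory, called the operating side.

- **A1.** The SEP is regular and exponentially stable. The base trajectory is regular on $[0,T)$ and tends to a singular point $z^*=(x^*,y^*)$ as $t\uparrow T<\infty$.
- **A2.** At $z^*$, $g_y$ has corank one, with left and right null vectors $\eta,r$. Each of $\eta^Tg_{yy}(r,r)$, $\eta^Tg_x$ and $\eta^Tg_p$ is nonzero.
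- **A3.** The point $z^*$ is an equilibrium of the regularized system with one positive and one negative eigenvalue. The trajectory leaving it on the operating side stays regular and converges to the SEP.
- **A4.** The curve of clearing states crosses the stable manifold of the pseudo-saddles transversally at $d=0$, and $(d,0)$ is stable for small $d<0$.

This is the nondegenerate pseudo-saddle case of [4, Sec. III.E], for a parameter that moves the singular surface. Let $\rho>0$ be the positive eigenvalue divided by the absolute value of the negative one.

### C. Local Form

By A2, eliminating $m-1$ algebraic variables leaves one equation with a nondegenerate critical point in the remaining variable. Apply the Morse lemma with parameters. Since $\eta^Tg_p\neq0$, the critical value is a nonvanishing factor times $p+w(x)$, and that factor can be absorbed. After possibly reversing the sign of $p$, system (1) near $z^*$ becomes
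$$\dot x=F(x,u),\qquad u^2/2=w(x)+p. \tag{2}$$
Here $(x,u)$ parametrize the solutions $(x,y,p)$ of $g=0$, and $\nabla w\ne0$. The singular surface is $u=0$ and the operating side is $u>0$.

Up to a positive factor, the regularized system is $x'=uF$, $u'=\nabla w\cdot F$. Put
$$v(x)=\nabla w\cdot F(x,0),\quad \lambda=\nabla w\cdot F_u(x^*,0),\quad \beta=\nabla v\cdot F(x^*,0).$$
Then $v(x^*)=0$. The nonzero eigenvalues $a>0$ and $-b<0$ solve $s^2-\lambda s-\beta=0$, so
$$\rho=a/b,\qquad \lambda=(\rho-1)b,\qquad \beta=ab>0. \tag{3}$$
As $\nabla w\cdot F=0\ne\nabla v\cdot F$ at $z^*$, the functions $w,v$ extend to coordinates $(w,v,\zeta)$ for $x$. The pseudo-saddles form the manifold $u=v=w=0$.

We use the invariant manifold theorem [9] in the following form. Suppose a smooth flow has a codimension-two manifold of equilibria with one positive and one negative normal eigenvalue. Locally it lies in an invariant $C^3$ hypersurface, tangent to the stable eigenvector, that contains every forward orbit staying nearby. This hypersurface is also $C^3$ in constant parameters. Exactly two orbits leave each equilibrium, in opposite directions along its unstable eigenvector. In particular, by A4, a constant $p$ moves the clearing threshold by $O(|p|)$.

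In our case the stable manifold is a graph $u=U(v,\zeta)$. Regarded as a function of $x$, $U$ has the sign of $-v$, and
$$U=-v/a+O(|x-x^*|^2).$$
Choose a neighborhood of $x^*$ and $\bar p$ so small that, under every input,
$$-2b\le\dot U\le-b/2,\qquad \dot v\ge\beta/2,\qquad |\dot w-v|\le Cu. \tag{4}$$
Fix $T_0<T<T_1$ close to $T$, with $T-T_0$ much smaller than $T_1-T$, and reduce $\bar p$ again. For small $|d|$, every solution is then regular on $[0,T_0]$. While it remains regular, it stays in the neighborhood during $[T_0,T_1]$ and passes $U=0$ well before $T_1$. We say that it *survives* if $u>0$ on $[T_0,T_1]$.

Finally, for $U>0$ put
$$\mu=U^2/2-w,\qquad N=U^{\rho-1}\mu. \tag{5}$$
With $p=0$, evaluate $N$ when $U=s$, and let $K(s)$ be its derivative in $d$ at $d=0$. This is an ordinary trajectory sensitivity. Lemma 2 shows that $K=\lim_{s\downarrow0}K(s)$ exists and is positive.

## III. Derivation of the Optimal Effort

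### A. Overview

With $1/\infty=0$, define
$$\phi_q(d)=\begin{cases}d^{(2+1/q)/(1+\rho)},&\rho<1+1/q,\\ d\,(\log(1/d))^{1/q-1},&\rho=1+1/q,\ q<\infty,\\ d,&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Assume A1–A4 and let $1\le q\le\infty$. For small $d>0$, the ratio $J_q(d)/\phi_q(d)$ lies between two positive constants. If $\rho<1+1/q$, then*
$$J_q(d)=\big(c(\rho,q)+o(1)\big)\,b^{-1/q}(Kd)^{(2+1/q)/(1+\rho)}, \tag{6}$$
*where $c(\rho,q)\in(0,\infty)$ depends only on $\rho$ and $q$.*

**Theorem 2.** *Put $\tau_1=(1+1/\rho)^{\rho/(1+\rho)}$.*

*(i) For $0<\rho<1$, $c(\rho,\infty)=\rho\tau_1^2/4$.*

*(ii) For $1\le\rho<2$, $c(\rho,1)=\gamma\ell^3/12$, where*
$$\gamma=(2\rho-1)(2-\rho),\qquad \ell^{1+\rho}=\frac{2\rho}{2-\rho}\left(\frac{2(1+\rho)}{\rho(2\rho-1)}\right)^{\rho}.$$

**Theorem 3.** *Assume A1–A4 and let $d\downarrow0$. If $\rho\ge1$, then $J^-(d)/d$ is bounded below by a positive constant. If $\rho<1$, then*
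$$J^-(d)=\big(\tfrac14\rho^{2/(1+\rho)}\tau_1^2+o(1)\big)(Kd)^{2/(1+\rho)}.$$

Inverting these relations gives the order of the small delay that a budget $\varepsilon$ can buy.

| Budget | $\rho<1$ | $1\le\rho<2$ | $\rho\ge2$ |
|---|---|---|---|
| Constant change, as in [4] | $O(\varepsilon)$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| Amplitude ($q=\infty$) | $\varepsilon^{(1+\rho)/2}$ | $\varepsilon$ | $\varepsilon$ |
| Energy ($q=1$) | $\varepsilon^{(1+\rho)/3}$ | $\varepsilon^{(1+\rho)/3}$ | $\varepsilon$ |

The proofs use the scale
$$h=(K|d|)^{1/(1+\rho)},$$
which is the classical distance at which an unforced orbit passes a saddle. The difficulty is that (2) is not Lipschitz in $p$ at $u=0$, while the lower bounds must cover every input, including tall narrow pulses. The steps are as follows.

1. Reduce stability to survival.
2. Estimate the effect of an arbitrary input while $U\ge Lh$, for a large constant $L$.
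3. Reduce the remaining passage to a scalar control problem that depends only on $\rho$.
4. Transfer bounds between the scalar problem and (1).

Limits are taken first in $d$ and then in $L$.

### B. Survival Implies Stability

Two facts about the unforced motion will be used.

**(F1)** If $p=0$ from a time at which $u>0$ and $v>0$, the solution survives. Indeed, $v$ increases, and $\frac{d}{dt}(u^2/2)\ge v-Cu$.

**(F2)** If $p=0$ from a time at which $u>0$ and $U>0$, the solution survives exactly when $\mu<0$. To see this, note that $\mu=(U^2-u^2)/2$ and that the sign of $u-U$ is preserved. If $u\le U$, then $u$ vanishes no later than $U$. If $u>U$, the regularized orbit cannot stay near $z^*$ forever. It therefore reaches $v>0$ with $u>0$, and (F1) applies.

**Lemma 1.** *If $|d|+\|p\|_\infty$ is small enough and the solution survives, then $(d,p)$ is stable.*

*Proof.* Take surviving solutions with $d_k\to0$ and $\|p_k\|_\infty\to0$. Their $x$ components are uniformly Lipschitz on $[T_0,T_1]$. A subsequence converges to a solution of $\dot x=F(x,\sqrt{2w})$ with $w\ge0$.

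The limit is the base trajectory until $T$, so $v>0$ on $(T,T_1]$. A zero of $w$ in that interval would have $\dot w=v>0$, forcing $w<0$ just before it. Hence the limit is regular there and is the outgoing trajectory of A3.

The part of that trajectory after $T_1$, together with the SEP, is a compact set of regular points. By continuous dependence, the solutions with large $k$ stay regular and enter a small sublevel set of a quadratic Lyapunov function of the SEP. This set is invariant under small inputs, and convergence follows once the input ends. Thus no such sequence consists of unstable pairs. ∎

### C. Approach to the Pseudo-Saddle

By (4), $|x-x^*|/U$ is bounded on the base trajectory for $T_0\le t<T$. Let $C_1$ be four times a bound for it.

**Lemma 2.** *Wherever $U>0$, $|x-x^*|\le C_1U$ and $|\mu|\le U^2$, every regular solution satisfies*
$$|\dot N+\lambda U^{\rho-2}p|\le C|N|\big(1+|N|U^{-2-\rho}\big)+CQ, \tag{7}$$
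*where*
$$Q=U^{\rho-1}|p|+|\lambda|U^{\rho-2}\min(|p|,\,p^2/U^2).$$
*Moreover, $K(s)=K+O(s)$ with $K>0$.*

*Proof.* Let $e=u-U$. Then $(\mu,U,\zeta,e)$ are coordinates for $(x,u)$, and the stable manifold is $\mu=e=0$. The function $\dot\mu=\nabla\mu\cdot F$ vanishes there. Hence
$$\dot\mu=A\mu-\Lambda e$$
with $C^1$ functions $A,\Lambda$. Differentiating in $u$ at $z^*$ gives $\Lambda(z^*)=\lambda$. Under the hypotheses,
$$\Lambda=\lambda+O(U+|e|),\qquad \dot U=-b+O(U+|e|).$$

By (2), $p-\mu=Ue+e^2/2=e(U+u)/2$. Since $u>0$,
$$U|e|\le2|p-\mu|,\qquad e^2\le2|p-\mu|. \tag{8}$$
Now differentiate $N$ and use $(\rho-1)b=\lambda$:
$$\begin{aligned}\dot N&=-\lambda U^{\rho-2}(Ue+\mu)+U^{\rho-1}O\big(|\mu|+|\mu||e|/U+U|e|+e^2\big)\\&=-\lambda U^{\rho-2}(p-e^2/2)+U^{\rho-1}O(|\mu|+|p|).\end{aligned}$$
Considering $|p|\ge|\mu|$ and $|p|<\mu|$ separately in (8) gives
$$e^2\le C\min(|p|,p^2/U^2)+C\mu^2/U^2.$$
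This proves (7).

Set $p=0$, integrate (7) between two levels of $U$, divide by $|d|$ and let $d\to0$. This yields $|K'(s)|\le C|K(s)|$. By A4, $K(s)\ne0$, so it has a nonzero limit $K$ and $K(s)=K+O(s)$. By (F2) and stability for $d<0$, this limit is positive. ∎

Let $t(s)$ be the time at which $U=s$. Let $t_L=t(Lh)$, or the time at which regularity is lost if that is earlier. Define
$$\omega(U)=|\lambda|U^{\rho-2}+U^{\rho-1},\qquad \Sigma=\int_0^{T_0}|p|\,dt+\int_{T_0}^{t_L}\omega(U)|p|\,dt.$$

**Lemma 3.** *Fix $R>0$ and suppose $\Sigma\le R|d|$. For large $L$ and small $|d|$, on $[T_0,t_L]$ we have*
$$|x-x^*|\le C_1U,\qquad |N|\le C_R|d|,\qquad w\ge 3U^2/8. \tag{9}$$
*If $U$ reaches $Lh$, then for each fixed small $\sigma>0$,*
$$\begin{aligned}\Big|N(t_L)-Kd+\lambda\!\int_{t(\sigma)}^{t_L}\!U^{\rho-2}p\,dt\Big|\le{}& C_R(\sigma+L^{-1-\rho})|d|+C\!\int_{t(\sigma)}^{t_L}\!Q\,dt\\&+C_\sigma\Big(d^2+\int_0^{t(\sigma)}|p|\,dt\Big).\end{aligned} \tag{10}$$

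*Proof.* At $T_0$ the state is within $C(1+R)|d|$ of its base value. Consider the maximal subinterval on which $|x-x^*|\le C_1U$ and $|N|\le C_2|d|$, with $C_2$ to be chosen. Since $U\ge Lh$, on this interval
$$|\mu|/U^2\le CC_2L^{-1-\rho},\qquad \int|N|U^{-2-\rho}dt\le CC_2L^{-1-\rho}.$$
For large $L$ both bounds are below $1/8$. As $Q\le\omega|p|$, (7) and Gronwall's inequality give $|N|\le C_3(1+R)|d|$, with $C_3$ independent of $C_2$. Take $C_2=2C_3(1+R)$.

Next, $d\zeta/dU$ is a Lipschitz function of $(\mu,U,\zeta,e)$. The base trajectory $\zeta^b(U)$ solves the same equation with $\mu=e=0$. Gronwall's inequality and (8) give
$$|\zeta-\zeta^b(U)|\le C_R|d|+C\int\frac{|\mu|+|p|}{U}\,dt\le C_R|d|(Lh)^{-\rho}\le C_RL^{-1-\rho}U.$$
The middle step uses $|\mu|/U=|N|U^{-\rho}$ and $|p|/U\le\omega|p|U^{-\rho}$. Thus $|x-x^*|\le C_1U/2$ for large $L$. Both defining inequalities hold strictly, so the subinterval is all of $[T_0,t_L]$. This proves (9).

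On $[T_0,t(\sigma)]$, (9) gives $|u-\sqrt{2w}|\le C|p|/\sigma$. Regular perturbation therefore gives
$$N(t(\sigma))=K(\sigma)d+O_\sigma\Big(d^2+\int_0^{t(\sigma)}|p|\,dt\Big).$$
Integrating (7) from $t(\sigma)$ to $t_L$ proves (10). ∎

Two consequences will be used. First, if also $\|p\|_{L^1(0,T_1)}=o(|d|)$, then letting $d\to0$ and $\sigma\to0$ in (10) gives
$$\left|\frac{N(t_L)}{Kd}-1\right|\le C_RL^{-1-\rho}+\frac{C\Sigma}{|d|}+o(1). \tag{11}$$

Second, let $q'$ be conjugate to $q$. By (4) and Hölder's inequality, $\Sigma\le C\|p\|_q(1+\|\omega\|_{q'})$, with the last norm taken over $Lh\le U\le U(T_0)$. In the three cases defining $\phi_q$, the bracket is at most a constant times $(Lh)^{\rho-1-1/q}$, $(\log(1/h))^{1-1/q}$ and $1$, respectively. For $\rho=1$ and $q=\infty$, this uses $\lambda=0$. Hence
$$\frac{\Sigma}{|d|}\le C\,L^{\min(0,\,\rho-1-1/q)}\,\frac{\|p\|_q}{\phi_q(|d|)}. \tag{12}$$
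Note also that $\phi_q(|d|)\le C\min(|d|,h^{2+1/q})$ in all cases.

### D. Passage Through the Critical Region

Suppose $U$ has reached $Lh$. For $t\ge t_L$ set
$$\tau=-L+\frac{b(t-t_L)}h,\qquad Y=\frac uh,\qquad W=\frac w{h^2},\qquad P=\frac p{h^2}.$$
Primes now denote $d/d\tau$. On corresponding intervals, $\|p\|_q=b^{-1/q}h^{2+1/q}\|P\|_q$. By (5),
$$W(-L)=L^2/2-\alpha L^{1-\rho},\qquad \alpha=N(t_L)/(K|d|). \tag{13}$$

**Lemma 4.** *Assume (9). Fix a bounded $\tau$ interval starting at $-L$ on which the solution is regular, and suppose $\|P\|_1$ or $\|Y\|_\infty$ is bounded as $d\to0$. Then $\|W\|_\infty$ and $\|Y\|_2$ are bounded, $v=ah\tau+O(h^2)$, and*
$$W'=\rho\tau+(\rho-1)Y+\xi,\qquad \|\xi\|_1=O(h).$$

*Proof.* The interval has length $O(h)$ in $t$, so $|x-x^*|$ and $v$ are $O(h)$. By (4), $|W'|\le C(1+Y)$. Also $Y^2=2(W+P)$, so $Y\le1+|W|+|P|$. Gronwall's inequality gives the two bounds.

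Now integrate $\dot v=ab+O(h+u)$ from $v(t_L)=-aLh+O(h^2)$. Substitute the result into $\dot w=v+\lambda u+O(hu+u^2)$ and divide by $bh$. ∎

The limiting problem, with $Y\ge0$ regarded as the control, is
$$W'=\rho\tau+(\rho-1)Y,\qquad P=Y^2/2-W. \tag{14}$$
Call a solution *free* if $P=0$ and $Y>0$. Along a free solution,
$$(Y+\tau)'=\rho(Y+\tau)/Y,\qquad (Y-\rho\tau)'=-(Y-\rho\tau)/Y.$$
In the region $Y>\rho\tau$ it therefore conserves
$$I=-(Y+\tau)\left(\frac{Y-\rho\tau}{1+\rho}\right)^{\rho}. \tag{15}$$
This expression is strictly decreasing in $Y>0$, so it labels the free solutions. The following facts are read off from (14) and (15).

- The solution with $I=1$ has $Y<-\tau$. It reaches $W=0$ at $\tau=-\tau_1$ with $W'<0$.
- The solution with $I=-1$ exists for all $\tau$, and $Y\to\infty$ at both ends. Its minimum occurs where $\rho\tau=(1-\rho)Y$ and equals $Y_{\min}=\rho^{1/(1+\rho)}\tau_1$.
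- The free solution through (13) has $I-\alpha\to0$ as $L\to\infty$, uniformly for bounded $\alpha$.
- The scaling $(\tau,Y,W,P)\mapsto(s\tau,sY,s^2W,s^2P)$ preserves (14). It multiplies $I$ by $s^{1+\rho}$ and $\|P\|_q$ by $s^{2+1/q}$.

A *rescue* is a solution of (14) on an interval $[\tau_a,\tau_b]$, with $\tau_a\le-\tau_1$, $\tau_b>0$ and continuous $Y\ge0$, such that $W$ starts on the solution $I=1$ and $W(\tau_b)>0$. Its cost is $\|P\|_q$. Define $c(\rho,q)$ as the infimum of these costs. It is finite, since $Y=0$ on $[-\tau_1,2\tau_1]$ is a rescue.

### E. Lower Bounds in Theorem 1

*Order of magnitude.* Suppose that stable pairs satisfy $\|p\|_q=o(\phi_q(d))$ along a sequence $d\downarrow0$. By (11)–(13), we can fix $L$ so large that every limit point of $W(-L)$ lies on a free solution with $I>0$.

Moreover, $P\to0$ in $L^1(-L,0)$. By Lemma 4 and the Cauchy–Schwarz inequality, the functions $W$ are bounded and equicontinuous. A subsequence converges uniformly. The limit is nonnegative because $W+P>0$.

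Since $|Y-\sqrt{2W_+}|\le\sqrt{2|P|}$, the limit solves $W'=\rho\tau+(\rho-1)\sqrt{2W}$ on $[-L,0]$. But a free solution with $I>0$ reaches zero at a negative time with negative slope. This contradiction shows that $J_q/\phi_q$ is bounded below.

*Sharp constant.* Let $\rho<1+1/q$. Suppose that stable pairs satisfy
$$\|p\|_q\le\theta\, b^{-1/q}h^{2+1/q}$$
along a sequence $d\downarrow0$. The right side is $o(d)$. By (11)–(13), the value of $I$ on the free solution through $W(-L)$ tends to $1$ when first $d\to0$ and then $L\to\infty$.

Fix $L$. Let $\tilde W,\tilde P$ solve (14) with the same function $Y$ and the same initial value as the true system. By Lemma 4, $\tilde P-P=O(h)$ uniformly on bounded intervals.

We claim that $\tilde W$ is positive somewhere in $[1,L_2]$, for some $L_2$ independent of $d$. Otherwise $Y\le1+|\tilde P|$ on that interval, so for small $d$,
$$\tilde W(L_2)\ge\tilde W(1)+\rho(L_2^2-1)/2-|\rho-1|(\theta+2)L_2.$$
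As $\tilde W(1)$ is bounded, this is positive for large $L_2$, a contradiction.

Stop at such a point and rescale to $I=1$. The result is a rescue, so
$$\theta+o(1)\ge c(\rho,q)\,I^{(2+1/q)/(1+\rho)}.$$
Letting $L\to\infty$ gives $\theta\ge c(\rho,q)$.

### F. Inputs Attaining the Bounds

*A short pulse.* This construction works for all $\rho$ and $q$. Take a rescue of cost less than $\theta$. By an arbitrarily small change, we may assume that $\tau_a<-\tau_1$ and that its control $Y_r$ is Lipschitz and positive. Then $W>0$ near both ends.

Keep $p=0$ until $t_L$. By (9), the solution is regular up to that time. Along any sequence $d\downarrow0$, pass to a subsequence on which $W(-L)$ converges. By (11), the limit has $I$ as close to $1$ as desired when $L$ is large. Rescale the rescue to this value of $I$. Its cost remains below $\theta$.

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, supported in $[\tau_a,\tau_b]$ and equal to $1$ except on two short end intervals. In (2), prescribe
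$$u=(1-\chi)\sqrt{2w_+}+\chi\,hY_r(\tau),\qquad p=u^2/2-w. \tag{16}$$

First apply this law to (14). As the end intervals shrink, $W$ converges uniformly to that of the rescue. On those intervals $Y$ lies between $\sqrt{2W}$ and $Y_r$, so $|P|\le|Y_r^2/2-W|$. The cost therefore stays below $\theta$.

The square root in (16) is used only where $W$ is bounded away from zero. By Lemma 4 and Gronwall's inequality, the true $W$ and $P$ converge uniformly to those of this model solution. Thus (16) defines a continuous input of amplitude $O(h^2)$ with
$$\|p\|_q\le\theta\, b^{-1/q}h^{2+1/q}.$$
It keeps $u>0$ and ends with $v>0$. By (F1) and Lemma 1, the pair is stable.

This proves the upper bound in (6). The first part of Section III.E then forces $c(\rho,q)>0$. The same construction gives $J_\infty=O(d)$ when $\rho=1$.

*A distributed input.* In the remaining cases $\rho\ge1+1/q$ and $\lambda>0$. Use $p=\pi(U)$ on $[T_0,t_L]$ and $p=0$ otherwise. Here $\pi\ge0$ is Lipschitz, supported in $[Lh,\sigma]$, and normalized by
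$$\lambda\int U^{\rho-2}\pi(U)\,dU=4bKd.$$
If $\rho>1+1/q$, take $\pi$ to be $d$ times a fixed bump on $[\sigma/2,\sigma]$. If $\rho=1+1/q$, take $\pi$ proportional to $U^{-1/q}$ on $[2Lh,\sigma/2]$, tapered to zero at both ends. The coefficient is then of order $d/\log(1/d)$.

In both cases $\|p\|_q=O(\phi_q(d))$ and $\sup\pi/U^2\to0$. Also $\Sigma\le Rd$, with $R$ independent of $\sigma$ and $L$. By (9) and $p\ge0$, the solution stays regular until $U=Lh$.

By (4), the integral term on the left of (10) is at least $2Kd$, while $\int Q\,dt\le C\sigma d+o(d)$. Therefore
$$N(t_L)\le-Kd+C(\sigma+L^{-1-\rho})d+o(d).$$
This is negative for small $\sigma$, large $L$ and small $d$. By (F2) and Lemma 1, the pair is stable. Theorem 1 is proved. ∎

### G. Proof of Theorem 2

Any rescue can be continued in both directions by free solutions at no cost. Jumps of $Y$ at the two junctions do not affect the inequalities below.

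*(i) Least amplitude.* Let $\rho<1$, and take a rescue with $|P|\le\theta$, continued back to $-L$. The function $Z=W-\theta$ satisfies $Y\ge\sqrt{2Z_+}$. It is thus a subsolution of
$$Z'=\rho\tau-(1-\rho)\sqrt{2Z_+}. \tag{17}$$
The right side is nonincreasing in $Z$. Hence $Z\le Z_0$, where $Z_0$ solves (17) with the same value at $-L$.

Because $\theta=o(L^{1-\rho})$, the value of $I$ for $Z_0$ tends to $1$ as $L\to\infty$. So $Z_0$ reaches zero at $-\tau_1+o(1)$, and then follows $Z_0'=\rho\tau$ while negative. Consequently
$$\min Z_0=Z_0(0)=-\rho\tau_1^2/2+o(1).$$
On the other hand, $Z(0)=Y^2/2-P-\theta\ge-2\theta$. Thus $\theta\ge\rho\tau_1^2/4$.

Conversely, let $\theta>\rho\tau_1^2/4$ and let $L$ be large. Take $Y=\sqrt{2(Z_0)_+}$ and $W=Z_0+\theta$, and stop when $Z_0$ returns to zero. This is a rescue, and
$$P=\max(-Z_0,0)-\theta\in[-\theta,\theta].$$

*(ii) Least energy.* Let $1\le\rho<2$. Put $\tau_b=\gamma\ell/(2\rho)$ and $\tau_a=\tau_b-\ell$. On $[\tau_a,\tau_b]$ define
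$$\hat Y=(\rho-1)(\tau_b-\tau),\qquad \hat P=\tfrac\gamma2(\tau-\tau_a)(\tau_b-\tau),\qquad \hat W=\hat Y^2/2-\hat P. \tag{18}$$
These solve (14), since $\gamma=\rho-2(\rho-1)^2$. At $\tau_a$,
$$-(\hat Y+\tau_a)=\frac{(2-\rho)\ell}{2\rho},\qquad \hat Y-\rho\tau_a=\frac{\rho(2\rho-1)\ell}2,$$
so $I=1$ by the choice of $\ell$. Also $\hat W(\tau_b)=0$. Continuing briefly with $Y=0$ gives rescues whose costs tend to $\int\hat P\,d\tau=\gamma\ell^3/12$.

Optimality follows from the usual multiplier argument for convex control problems. Continue (18) backward as the free solution. Define
$$\psi=\tau_b-\tau\ \text{ on }[\tau_a,\tau_b],\qquad \psi'=-(\rho-1)\psi/\hat Y\ \text{ for }\tau<\tau_a,$$
with $\psi$ continuous. Put $\nu=-\psi'$. Then $\nu\hat Y=(\rho-1)\psi$ throughout, and $\nu=1$ on $[\tau_a,\tau_b]$.

We have $0\le\nu\le1$ before $\tau_a$ as well. For $\rho=1$, $\nu=0$ there. For $\rho>1$, $\nu$ is positive, continuous at $\tau_a$, and increasing, because $\hat Y<|\tau|$ gives
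$$\frac{\nu'}{\nu}=\frac{\rho|\tau|/\hat Y-2(\rho-1)}{\hat Y}>0.$$

Take any rescue, continued to cover $(-\infty,\tau_b]$. Since $W=\hat W$ for very negative $\tau$ and $\psi(\tau_b)=0$, integration by parts over this half-line gives
$$\int\nu(W-\hat W)=(\rho-1)\int\psi(Y-\hat Y)=\int\nu\hat Y(Y-\hat Y).$$
Therefore
$$\int\nu(P-\hat P)=\tfrac12\int\nu(Y-\hat Y)^2\ge0.$$
It follows that $\int|P|\ge\int\nu P\ge\int\hat P=\gamma\ell^3/12$. ∎

### H. Proof of Theorem 3

In this section the delay $d$ is negative.

*Safe amplitudes for $\rho<1$.* Suppose $\|p\|_\infty\le\theta h^2$ with $0<\theta<Y_{\min}^2/4$. By (12) and (9), the solution stays regular until $U=Lh$ when $L$ is large. By (11), $\alpha\to-1$ as $d\to0$ and then $L\to\infty$.

Put $Z=W+\theta$, so that $Y\le\sqrt{2Z}$. By Lemma 4, $Z$ is a supersolution of (17), up to an error that is $O(h)$ in $L^1$. On a fixed interval $[-L,L_2]$, and for as long as the solution is regular, it follows that $Z\ge Z_0-O(h)$. Here $Z_0$ is the free solution with the same initial value. As $\theta=o(L^{1-\rho})$, its value of $I$ tends to $-1$. Hence
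$$Y^2/2\ge Z-2\theta\ge\min Z_0-2\theta-O(h),$$
which is bounded below by a positive constant. So regularity persists until $L_2$.

Choose $L_2$ large. Then $w>2\theta h^2$ at that time, and $v\ge ahL_2/2$ from then on. If $w$ later fell to $2\theta h^2$, we would have $u\le h\sqrt{6\theta}$, and (4) would give $\dot w>0$. This is impossible at a first such time. The solution therefore survives, and it is stable by Lemma 1.

*A destabilizing input for $\rho<1$.* Let $\theta>Y_{\min}^2/4$, and keep $p=0$ until $t_L$. Raise $P$ to $\theta$ over a short $\tau$ interval. Hold it there until $Z_0$ attains its minimum. Then lower it to $-\theta$ over another short interval, and finally return it to zero.

While $P=\theta$, the function $Z=W+\theta$ follows (17) up to the error of Lemma 4. If the solution stayed regular, $Y^2/2$ at the end of the second ramp would be arbitrarily close to $Y_{\min}^2/2-2\theta<0$. So regularity is lost. Since $Y_{\min}^2=\rho^{2/(1+\rho)}\tau_1^2$, the stated asymptotics follow.

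*The case $\rho\ge1$.* Suppose $\|p\|_\infty=o(|d|)$ along a sequence. Then $P\to0$ uniformly. By (9) and (11)–(13), the solution reaches $U=Lh$, and for large fixed $L$ the limit points of $W(-L)$ have $I<0$. Along a subsequence, $W$ converges on bounded intervals to such a free solution, which is positive and tends to infinity. The argument after $L_2$ above, with $\theta=1$, gives stability. Hence no such sequence consists of destabilizing inputs. ∎

## IV. Notes on the Eigenvalue Ratio and Implementation

Whether $\rho$ lies above or below one can often be seen from the form of the model.

**Proposition 1.** *Assume A1–A3, and orient $r$ toward the operating side. Then $\rho-1$ has the sign of*
$$-\frac{\eta^Tg_xf_y\,r}{\eta^Tg_{yy}(r,r)}. \tag{19}$$

*(a) If $g_xf_y=0$, then $\rho=1$.*

*(b) Suppose that, for $p=0$, $f=-B(x)\nabla_xV$ and $g=\nabla_yV$, with $B+B^T$ positive semidefinite and $V_{yy}$ positive definite on the operating side. Then $\rho\ge1$.*

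*Proof.* Take $r=y_u(x^*,0)$. Differentiate $g(x,y(x,u),u^2/2-w(x))=0$ twice in $u$, and separately once in $x$. At $z^*$ this gives
$$\eta^Tg_p=-\eta^Tg_{yy}(r,r),\qquad \eta^Tg_x=(\eta^Tg_p)\nabla w.$$
Since $F_u=f_yr$ there, (19) equals $\lambda$. With (3), this proves the first claim and (a).

In (b), take $\eta=r$. Then
$$\lambda=\frac{(V_{xy}r)^TB\,(V_{xy}r)}{V_{yyy}(r,r,r)}.$$
Along the curve $w=u^2/2$ with $v,\zeta$ fixed, $r^TV_{yy}r=uV_{yyy}(r,r,r)+O(u^2)$. This is positive for $u>0$, so the denominator, which is nonzero by A2, is positive. ∎

Part (a) covers classical machine models with static loads, with or without losses. In them $g$ depends on $x$ only through the rotor angles, whose derivatives do not involve $y$. Under A1–A4, Theorems 1 and 2 then give
$$J_1(d)\sim\frac{4\sqrt2}{3b}(Kd)^{3/2}.$$
Part (b) shows that models with this energy structure respond at most linearly to amplitude-limited inputs. The case $\rho<1$ means $\lambda<0$, so that a fall in $u$ immediately speeds up the growth of the margin $w$. A fast voltage regulator can have this effect.

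The pulse (16) has height $O(h^2)$, duration $O(h)$ and slope $O(h)$. The same is true of the destabilizing input in Section III.H. A fixed positive ramp limit therefore changes none of the fractional laws.

The least-energy pulse (18) is a parabola. The least-amplitude pulse for $\rho<1$ first stresses the system, which makes $w$ grow faster, and only then relieves it.

All of these statements concern the DAE model as $d\to0$. Nearly optimal inputs pass close to the singular surface. Their physical use requires the neglected dynamics to be fast compared with the pulse.

## V. Results

### A. Case 1: Load Bus with a Voltage Regulator

A unit source feeds a reactive load $1-p$ through a reactance $0.5$. A compensator with output $x_1$ and unit lag regulates the bus voltage $y$ by a proportional-integral law with integrator state $x_2$:
$$\dot x_1=-x_1+x_2+2k(1-y),\qquad \dot x_2=2\beta(1-y),$$
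$$0=2y(1-y)+x_1-1+p. \tag{20}$$
The system starts at its SEP, $x=(1,1)$, $y=1$. During the fault, the regulator input is blocked and the integrator discharges, so $\dot x_1=-x_1+x_2$ and $\dot x_2=-x_2$.

**Proposition 2.** *For $0\le k\le1/4$ and $\beta>0$, this system satisfies A1–A4. Every $\rho\in(0,1]$ occurs.*

*Proof.* Form (2) holds globally with $u=2y-1$ and $w=x_1-1/2$, which gives A2. The pseudo-saddle is $x^*=(1/2,\,1/2-k)$. It has $\lambda=-k$, and the $\beta$ of (3) is that of (20). Thus $k=0$ gives $\rho=1$. With $k=1/4$ and $\beta=\rho/(16(1-\rho)^2)$, we obtain any $\rho<1$.

For $p=0$,
$$\ddot w+(1+k/u)\dot w+\beta(u-1)=0.$$
Linearization shows that the SEP is exponentially stable. The function
$$H=\dot w^2/2+\beta(u^3/3-u^2/2)$$
satisfies $\dot H=-(1+k/u)\dot w^2$. It is proper on $u\ge0$, nonnegative on $u=0$, and zero at $z^*$. The trajectory leaving $z^*$ has $H<0$. It therefore stays regular, and it converges to the SEP by LaSalle's principle. This gives A3.

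The regularized system in $(u,\dot w)$ has only two equilibria. By the same principle, each orbit starting in $u>0$ converges to the SEP, crosses $u=0$ transversally, or converges to $z^*$. The first two outcomes are open conditions.

A fault of duration $s$ ends at $x=((1+s)e^{-s},e^{-s})$. Let $s_f>1$ solve $(1+s)e^{-s}=1/2$. The ratio $(e^s-1-s)/s$ is increasing and equals $(1+s_f)/s_f<2$ at $s_f$. So for $0<s\le s_f$,
$$1-u\le1-u^2=2e^{-s}(e^s-1-s)<4se^{-s}.$$
Just after clearing, it follows that
$$\dot w=-se^{-s}+k(1-u)<0.$$
Hence durations close to $s_f$ lead to a transversal crossing, while short durations are stable. By openness, the first unstable duration lies in $(0,s_f)$ and leads to $z^*$. The arrival time is finite by (4). This gives A1.

At that clearing state, the determinant of the fault-on and post-fault velocities is
$$-\beta se^{-s}(1-u)+e^{-s}\dot w<0.$$
The stable manifold is the post-fault orbit itself, so A4 holds. ∎

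For example, $k=1/4$ and $\beta=1/8$ give $\rho=1/2$. A constant load change $\varepsilon$ moves the CCT by $O(\varepsilon)$. A timed change of the same amplitude moves it by order $\varepsilon^{3/4}$ in either direction, and an input with $\int|p|\,dt=\varepsilon$ gains order $\varepsilon^{1/2}$. As $\beta\downarrow0$ with $k=1/4$, these exponents approach $1/2$ and $1/3$. By Theorem 1, no system satisfying A1–A4 attains or goes below those limits.

### B. Case 2: One Machine One Bus System

Consider the model of [4, Eq. (25)] with $X=0.5$, $E=D_l=D_g=1$ and $Q_l=0.1-p$. Form (2) holds with
$$u=2y-\cos x_1,\qquad w=\tfrac12\cos^2x_1-0.1.$$
For $P_m<0.4$, there is a pseudo-saddle at $\cos x_1=\sqrt{0.2}$, $\sin x_1=\sqrt{0.8}$, $x_2=0.4-P_m$. There $\lambda=0.4\sqrt{0.8}$ and $\beta=0.8(0.4-P_m)/M$. By (3),
$$\rho>1,\qquad \frac{(\rho-1)^2}{\rho}=\frac{0.16\,M}{0.4-P_m}.$$

The global parts of A1, A3 and A4 are not proved here for this model. Whenever they hold for this pseudo-saddle, the linear law of [4] is of optimal order for amplitude-limited inputs. For energy-limited inputs it can be improved exactly when $\rho<2$, that is, when
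$$M<3.125\,(0.4-P_m).$$
At $P_m=0.3$, the value $M=1$ used in [4] gives $\rho\approx3.30$, and the fractional law begins below $M=0.3125$.

## VI. Conclusions and Future Work

Under A1–A4, a single eigenvalue ratio decides how far time-varying inputs can improve on first-order CCT sensitivity at a pseudo-saddle. Matching bounds were obtained in every $L^q$ norm, and the cost is a higher power of the delay exactly when $\rho<1+1/q$. Closed-form constants were found for amplitude when $\rho<1$ and for energy when $1\le\rho<2$. For $\rho<1$, the same mechanism defeats every clearing margin proportional to the size of a load fluctuation, although the constant-parameter sensitivity is finite.

The semi-saddle mechanism of [4], random fluctuations, and the effect of fast load dynamics on the optimal pulses are left open.

## References

[1] V. Venkatasubramanian, H. Schättler and J. Zaborszky, "Stability regions for differential-algebraic systems," in *Systems, Models and Feedback: Theory and Applications*, Birkhäuser, 1992, pp. 385–402.

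[2] S. Sharma, S. Pushpak, V. Chinde and I. Dobson, "Sensitivity of transient stability critical clearing time," *IEEE Trans. Power Syst.*, 2018.

[3] C. Mishra, C. Wang, X. Xu and V. A. Centeno, "Towards critical clearing time sensitivity for DAE systems with singularity," arXiv:2002.08999, 2020.

[4] C. Mishra, "Critical clearing time sensitivity for differential-algebraic power system model," arXiv:2007.10813, 2020.

[5] T. L. Vu, S. Chatzivasileiadis, H.-D. Chiang and K. Turitsyn, "Structural emergency control paradigm," arXiv:1607.08183, 2016.

[6] M. A. Desai, G. Valverde and G. Hug, "Loadability limits under periodic load forcing," arXiv:2608.21256, 2026.

[7] P. Szmolyan and M. Wechselberger, "Canards in $\mathbb R^3$," *J. Differential Equations*, vol. 177, pp. 419–453, 2001.

[8] C. Perryman and S. Wieczorek, "Adapting to a changing environment: non-obvious thresholds in multi-scale systems," arXiv:1401.5268, 2014.

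[9] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.
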